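\documentclass{amsart}
\usepackage{amsmath, amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\leA}{\le_A}
\newcommand{\TSP}{\textup{TSP}}
\newcommand{\ATSP}{\textup{ATSP}}
\newcommand{\cube}{\{0,1\}^d}
\newcommand{\sd}{\mathbin{\triangle}}

\title[How many cities does a 0/1-polytope need?]
{How many cities make every 0/1-polytope\\
a face of the asymmetric traveling salesman polytope?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Billera and Sarangarajan proved that each 0/1-polytope in $\R^d$ is affinely
equivalent to a face of the asymmetric traveling salesman polytope on
$O(d2^d)$ cities. We show that the least number of cities that serves all these
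polytopes is $(1+o(1))2^d/d$, and that the same holds for combinatorial
equivalence. For polytopes with $k$ vertices and affine equivalence the answer
is $(1+o(1))H/\log_2H$, where $H=\log_2\binom{2^d}{k}$, provided that $k$ and
$2^d-k$ are at least $2^{(\log_2d)^3}$. Almost all such polytopes need that
many cities. For affine equivalence to faces of the symmetric traveling
salesman polytope, we determine both numbers within a factor of $2+o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

In 1996, Billera and Sarangarajan~\cite{BS} found that all 0/1-polytopes occur
among the faces of traveling salesman polytopes. Let $\ATSP_n$ be the convex
hull of the $n\times n$ matrices of \emph{tours}, that is, of the permutations
of $n$ cities that consist of a single cycle. Following Maksimenko~\cite{M14},
we write $p\leA q$ when the polytope $p$ is affinely equivalent to a face of
$q$, possibly $q$ itself. The theorem of~\cite{BS} says that if
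$X\subseteq\cube$ has $k$ points, then
\begin{equation}
\label{eq:BS}
 \conv X\leA\ATSP_n\quad\text{for } n\ge\bigl(4(2^d-k)+1\bigr)d.
\end{equation}

Many particular polytopes need far fewer cities. For satisfiability polytopes,
a number polynomial in the size of the formula is enough~\cite{Fiorini,M11}.
In~\cite{M14} the traveling salesman polytopes head a hierarchy of classical
families ordered by such polynomial embeddings. That paper also recalls
from~\cite{BS} why the family of all 0/1-polytopes has no polynomial embedding.
The polytope $\ATSP_n$ has at most $n^{n^3+2}$ faces, while for $d\ge6$ the
$d$-dimensional 0/1-polytopes have at least $2^{2^{d-2}}$ combinatorial
types~\cite{Ziegler}.

This leads us to ask how many cities are really needed. Let $n(d)$ be the least
$n$ such that $\conv X\leA\ATSP_n$ for all nonempty $X\subseteq\cube$. Define
$n(d,k)$ in the same way for the sets with $|X|=k$. (Any 0/1-polytope of
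dimension $d$ is affinely equivalent to one in $\R^d$, by a coordinate
projection.) The two facts above give
$$
 n(d)=\Omega\bigl((2^d/d)^{1/3}\bigr)\quad\text{and}\quad n(d)=O(d2^d),
$$
and we know of no published result that determines even the exponential rate
of $n(d)$.

We find the asymptotic value. For all large $d$,
\begin{equation}
\label{eq:main}
 \frac{2^d}{d}<n(d)\le\bigl(1+O(d^{-1/2})\bigr)\frac{2^d}{d}.
\end{equation}
The lower bound remains true when the face only has to be combinatorially
equivalent to $\conv X$. We also find the right form of~\eqref{eq:BS}.
Throughout, logarithms are binary and asymptotic notation refers to
$d\to\infty$. If $\min(k,2^d-k)\ge2^{\log^3d}$, then
\begin{equation}
\label{eq:maink}
 n(d,k)=(1+o(1))\frac{H}{\log H},\quad\text{where } H=\log\binom{2^d}{k}.
\end{equation}
For example, deleting $2^{d/2}$ vertices of the cube costs asymptotically one
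city per vertex in the worst case, whereas~\eqref{eq:BS} spends $4d$.

These formulas have the form of the classical results of Shannon~\cite{Shannon}
and Lupanov~\cite{L58,L65} on the circuit size of Boolean functions. We borrow
Shannon's counting method, Lupanov's division of a truth table into short
strips, and his use of a partition of the cube into spheres. The difficulty
specific to our problem is that a tour visits all cities, including those that
store information irrelevant to the given vertex of $X$. We store the
information in permutations, and these must be undone to keep control of the
number of cycles. Undoing them one by one would double the number of cities.
The main step of the paper (theorem~\ref{th:perm}) undoes all of them at once
at negligible cost.

Section~\ref{sec:rigid} contains the counting arguments behind the lower
bounds. In section~\ref{sec:words} we obtain faces of $\ATSP_n$ from products
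of permutations, and in section~\ref{sec:tables} we use such products to store
tables. Sections~\ref{sec:all} and~\ref{sec:k} prove~\eqref{eq:main}
and~\eqref{eq:maink}. Section~\ref{sec:sym} treats the symmetric polytopes, for
which a factor of two remains open.

\section{Rigid 0/1-polytopes}
\label{sec:rigid}

The tours on $n+1$ cities that use a fixed arc form a face. Contracting this
arc gives the following relation, which we use without further mention.

\begin{property}
$\ATSP_n\leA\ATSP_{n+1}$ for $n\ge2$.
\end{property}

A count of all faces of $\ATSP_n$ is too crude for our purpose. We count only
the faces of a special kind.

\begin{definition}
A set $X\subseteq\cube$ is \emph{rigid} if no nonzero multilinear polynomial of
degree at most two vanishes on $X$.
\end{definition}

A rigid set affinely spans $\R^d$. We call the functions $x_i$ and $1-x_i$
\emph{literals}.

\begin{property}
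\label{pr:literal}
An affine function that takes only the values $0$ and $1$ on a rigid set is a
constant or a literal.
\end{property}

\begin{proof}
Let $f$ be such a function. The multilinear form of $f(f-1)$ vanishes on the
set, so it is zero. Thus $f$ is 0/1-valued on the whole cube. Its coefficients
at $x_1,\dots,x_d$ are then integers whose absolute values sum to at most one.
\end{proof}

\begin{property}
\label{pr:random}
A uniformly random $k$-element subset of $\cube$ is rigid with probability at
least $1-4(d+1)^2/k$.
\end{property}

\begin{proof}
A nonzero multilinear polynomial of degree at most two is nonzero on at least a
quarter of the cube, since it stays nonzero under any fixing of the variables
outside a monomial of highest degree. Draw the points of the cube one by one
without replacement, and consider the space of such polynomials that vanish on
the points drawn so far. While this space is nonzero, each draw lowers its
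dimension with probability at least $1/4$. So the expected number of draws
until it becomes zero is at most $4(d+1)^2$. Apply Markov's inequality.
\end{proof}

\begin{theorem}
\label{th:count}
For $n\ge6$, at most $n^n(n+1)^d$ rigid sets $X\subseteq\cube$ satisfy
$\conv X\leA\ATSP_n$.
\end{theorem}

\begin{proof}
Let an injective affine map $\varphi\colon\R^d\to\R^{n\times n}$ send $\conv X$
onto a face $F$. By property~\ref{pr:literal}, each entry of $\varphi$ is $0$,
$1$ or a literal. The row and column sums equal one on $X$, and hence
identically. So for every $x\in\cube$ the matrix $\varphi(x)$ represents a
permutation $\pi_x$. If $\pi_x$ is a tour, then
$\varphi(x)\in\ATSP_n\cap\aff F=F$, and therefore $x\in X$. Thus
\begin{equation}
\label{eq:recover}
 X=\{x\in\cube\mid\varphi(x)\text{ is a tour}\}.
\end{equation}

The nonzero entries of a row of $\varphi$ are either a single $1$ or a pair
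$x_i$, $1-x_i$. Let $V_i$ be the set of cities whose rows contain $x_i$. These
sets are disjoint. The permutation $\sigma_i=\pi_0^{-1}\circ\pi_{e_i}$, where
$e_i$ is the $i$th unit vector, has support $V_i$, and
$$
 \pi_x=\pi_0\circ\sigma_1^{x_1}\circ\dots\circ\sigma_d^{x_d}.
$$
Renumber the cities so that $V_1,\dots,V_d$ are consecutive intervals starting
from $1$ and every cycle of every $\sigma_i$ has the form $(a,a+1,\dots,b)$.
There are at most $(n+1)^d$ choices for the sizes of the $V_i$, at most $2^n$
for the ends of the cycles, and $n!$ for $\pi_0$. By~\eqref{eq:recover} these
data determine $X$. Finally, $2^nn!\le n^n$ for $n\ge6$.
\end{proof}

To pass to combinatorial equivalence we need the partition of the cube into
spheres that comes from the Hamming code. It will be used again in
section~\ref{sec:tables}.

\begin{property}
\label{pr:spheres}
Let $r\le m$ be a power of two, and mark $r$ coordinates of $\{0,1\}^m$. There
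is a set $C\ni0$ of $2^m/r$ points such that every $u\in\{0,1\}^m$ has a unique
representation $u=z\oplus e_t$ with $z\in C$ and $t$ marked. The index $t$
depends only on the marked coordinates of $u$.
\end{property}

\begin{proof}
Identify the marked coordinates with the elements of $\Z_2^{\log r}$. Let $C$
be the kernel of the homomorphism $u\mapsto\sum_t u_t\,t$. Then
$u\oplus e_t\in C$ exactly when $t$ is the image of $u$.
\end{proof}

\begin{theorem}
\label{th:skeleton}
There is a set $K\subseteq\cube$ of size $O(2^d/d)$ such that every $X$ with
$K\subseteq X\subseteq\cube$ is rigid, and every 0/1-polytope combinatorially
equivalent to $\conv X$ is affinely equivalent to it.
\end{theorem}

\begin{proof}
Write $\cube=I_1\times I_2$, where the cubes $I_1$ and $I_2$ have dimensions
$\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. By property~\ref{pr:spheres}, the
graph of $I_j$ has a dominating set of density $O(1/d)$ that contains $0$. If a
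dominating set is disconnected, then two of its components can be joined by
adding at most two vertices (cf.~\cite{DM}). So there are connected dominating
sets $C_j\subseteq I_j$ of density $O(1/d)$ with $0\in C_j$. Let $K$ consist of
$C_1\times I_2$, of $I_1\times C_2$, and of all points with at most two ones.
The last part makes every $X\supseteq K$ rigid.

Let $\varphi$ be a bijection from $X$ to the vertices of a 0/1-polytope that
induces an isomorphism of face lattices. Consider a 2-face of the cube whose
vertices $x^1,x^2,x^3,x^4$, in cyclic order, all lie in $X$. It is a face of
$\conv X$, so its image is a quadrangle with 0/1 vertices. A projection to two
suitable coordinates maps this quadrangle bijectively onto the unit square.
Hence
\begin{equation}
\label{eq:square}
 \varphi(x^1)+\varphi(x^3)=\varphi(x^2)+\varphi(x^4).
\end{equation}
Subtract from $\varphi$ the affine map that agrees with it at
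$0,e_1,\dots,e_d$. The difference $\psi$ also satisfies~\eqref{eq:square}. We
show that $\psi=0$.

By induction on the number of ones, $\psi$ vanishes on $\{0\}\times I_2$ and on
$I_1\times\{0\}$. For adjacent $z,z'\in C_1$, the function
$\psi(z,\cdot)-\psi(z',\cdot)$ is constant on $I_2$ by~\eqref{eq:square}, and
it vanishes at $0$. Since $C_1$ is connected, $\psi=0$ on $C_1\times I_2$. In
the same way, $\psi=0$ on $I_1\times C_2$. Any other point $(y_1,y_2)\in X$
forms a 2-face with $(z_1,y_2)$, $(z_1,z_2)$ and $(y_1,z_2)$, where
$z_j\in C_j$ is a neighbor of $y_j$. So $\psi$ vanishes there too.

Thus $\varphi$ is affine. It is nondegenerate because both polytopes have
dimension~$d$.
\end{proof}

\section{Products of permutations and traveling salesman polytopes}
\label{sec:words}

From now on the factors of a product of permutations are applied from left to
right. We write $[w]=\{1,\dots,w\}$.

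\begin{definition}
Let $W$ be a finite set. A \emph{letter} is a pair $(\gamma,\lambda)$, where
$\gamma$ is a cycle of length $|\gamma|\ge2$ on $W$ and the \emph{condition}
$\lambda$ is a literal or the constant $1$. A \emph{word} is a sequence of
letters $(\gamma_1,\lambda_1),\dots,(\gamma_m,\lambda_m)$. Its \emph{value} at
$x\in\cube$ is the permutation
$\gamma_1^{\lambda_1(x)}\cdots\gamma_m^{\lambda_m(x)}$, and its \emph{cost} is
$\sum_t(|\gamma_t|+1)$.
\end{definition}

As in~\cite{BS}, our faces are obtained by forbidding arcs.

\begin{theorem}
\label{th:word}
Consider a word of cost $c$ on a set $W$ with $|W|\ge2$. Let $X$ be the set of
points at which its value is a single cycle of length $|W|$. If
$X\ne\emptyset$, then $\conv X\leA\ATSP_n$ for $n=c+6d$.
\end{theorem}

\begin{proof}
For each $i$ append two copies of a letter $(\tau,x_i)$, where $\tau$ is a
transposition. The values do not change, every variable now occurs, and the
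cost is $c+6d$. Let $m$ be the new number of letters.

The cycles of the value at $x$ correspond bijectively to the cycles of the
permutation
$$
 (t,a)\mapsto\bigl(t+1,\gamma_t^{\lambda_t(x)}(a)\bigr)
$$
of $\Z_m\times W$. Take as cities the pairs $(t,a)$ such that $\gamma_t$ moves
$a$. Since $X\ne\emptyset$, every $a\in W$ is moved by some $\gamma_t$, so
every cycle contains a city. Deleting all other pairs from the cycles gives a
permutation $\pi_x$ of the cities, which is a tour if and only if $x\in X$.
Explicitly,
$$
 \pi_x(t,a)=\nu\bigl(t,\gamma_t^{\lambda_t(x)}(a)\bigr),
$$
where $\nu(t,b)$ is the first city in the sequence $(t+1,b),(t+2,b),\dots$
The map $\nu$ is a permutation of the cities that does not depend on $x$.

Form a bipartite graph $\Pi$ with two vertices $p^+,p^-$ for each city $p$.
Join $p^+$ to $q^-$ if $\pi_x(p)=q$ for some $x$, and label this edge by the
indicator function of the set of such $x$. A letter with condition $1$ gives
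isolated edges labeled $1$. Any other letter gives one component of $\Pi$,
which is a cycle of length $2|\gamma_t|$ with alternating labels $x_i$ and
$1-x_i$.

Suppose that two cycles of $\Pi$ carry the same variable $x_i$. Choose an edge
$p_1^+q_1^-$ labeled $x_i$ in the first and an edge $p_0^+q_0^-$ labeled
$1-x_i$ in the second. Add a new city $z$ and replace these two edges by
$$
 p_1^+z^-,\ z^+q_1^-\ \text{ with label } x_i,\qquad
 p_0^+z^-,\ z^+q_0^-\ \text{ with label } 1-x_i.
$$
For every $x$ this inserts $z$ into one arc of $\pi_x$, so the number of cycles
of $\pi_x$ is unchanged. In $\Pi$, the two cycles merge into one cycle with
alternating labels. (The city $z$ plays the role of the exclusive-or gadgets of
Hamiltonicity reductions; cf.~\cite{Papa}.)

After fewer than $m$ such steps there is exactly one cycle for each variable,
and there are at most $c+6d$ cities. The perfect matchings of $\Pi$ are now
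precisely the $2^d$ permutations $\pi_x$. Setting to zero all coordinates that
are not edges of $\Pi$ therefore defines a face with vertices $\pi_x$,
$x\in X$. The matrix of $\pi_x$ is an affine function of $x$. This function is
injective, since every $x_i$ is one of its entries.
\end{proof}

We will control the number of cycles by means of forests. Multiplication by a
transposition of two elements from different cycles merges these cycles. So the
product of the edges of a tree, viewed as transpositions and taken in any
order, is a single cycle on its vertex set. This is an observation of
D\'enes~\cite{Denes}. Cook and McKenzie~\cite{CM} used a related passage from
forests to permutations in complexity theory.

\begin{definition}
Let $f=(f_x)_{x\in\cube}$ be a family of maps between finite sets,
$f_x\colon A\to B$. Consider a word on a set $W$ that contains disjoint copies
of $A$ (\emph{inputs}) and $B$ (\emph{outputs}). It is a \emph{connector} for
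$f$ if, for every $x$, its value is the product in some order of the edges of a
forest on $W$ such that
\begin{enumerate}
\item each tree of the forest contains exactly one output;
\item each input $a$ lies in the tree of the output $f_x(a)$.
\end{enumerate}
The least cost of a connector for $f$ is denoted by $c(f)$.
\end{definition}

A function $\cube\to B$ is treated as a family with $|A|=1$. For
$X\subseteq\cube$ we write $c(X)$ for the cost of its indicator function.

\begin{property}
\label{pr:face}
If $X\ne\emptyset$, then $\conv X\leA\ATSP_n$ for $n=c(X)+6d+3$.
\end{property}

\begin{proof}
Take a connector with input $a$ and outputs $0$ and $1$. Append the
transposition $(a\ 0)$ with condition $1$. If $x\in X$, the new edge joins the
two trees, and the value is a single cycle. Otherwise the vertex set of each
tree remains invariant. Apply theorem~\ref{th:word}.
\end{proof}

A \emph{branching program} is an acyclic digraph with a distinguished non-sink
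start node. Each non-sink node tests one variable and has two outgoing arcs,
one for each value. A point $x$ activates one arc at each such node, and the
program returns the sink reached from the start along active arcs. Its
\emph{size} is the number of non-sink nodes.

\begin{property}
\label{pr:rules}
Costs obey the following rules.
\begin{enumerate}
\item A function computed by a branching program of size $m$ costs at most
$6m$.
\item The cost of a composition is at most the sum of the costs.
\item If $A$ is split into parts, then $c(f)$ is at most the sum of the costs
of the restrictions of $f$ to the parts.
\item Complementary sets have equal costs. Both $c(Y\cap Z)$ and $c(Y\cup Z)$
are at most $c(Y)+c(Z)+6$, and $c(Y\sd Z)\le c(Y)+2c(Z)$.
\end{enumerate}
\end{property}

\begin{proof}
(1) For a node $a$ that tests $x_i$ and has successors $b_0,b_1$, take the
letters $((a\ b_0),1-x_i)$ and $((a\ b_1),x_i)$. The active arcs form a forest
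with one sink in each tree.

(2) Identify the outputs of the first connector with the inputs of the second,
and concatenate the words. Each tree of the first forest is attached to the
second forest at a single vertex.

(3) Identify the corresponding outputs and concatenate the words.

(4) For the complement, exchange the outputs. In the other cases compose the
indicator of $Y$ with a family of maps $\{0,1\}\to\{0,1\}$. For the
intersection and the union, its two restrictions are a constant and the
indicator of $Z$. For the symmetric difference they are the indicators of $Z$
and of its complement.
\end{proof}

We need three standard programs. Any function of $D\ge1$ variables has a
decision tree of size less than $2^D$. An affine form modulo $Q$ has a program
of size at most $dQ$, which keeps the partial sum. A set of $s$ points has a
program of size at most $ds+1$, whose nodes are the prefixes of its points.

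\section{Tables of permutations}
\label{sec:tables}

For $U\subseteq[d]$ let $x_U\in\{0,1\}^U$ be the restriction of $x$ to $U$. The
next theorem shows that a table of permutations with few cycles costs
asymptotically one city per entry. All constants in this section are absolute.

\begin{theorem}
\label{th:perm}
Let $|U|=v\ge6$ and $w\ge v$. For each $u\in\{0,1\}^U$ let $\theta_u$ be a
permutation of $[w]$ with at most $\kappa$ cycles. Then the family
$f_x=\theta_{x_U}$ satisfies
$$
 c(f)\le2^v(w+\kappa)+O(2^vw/v).
$$
\end{theorem}

\begin{proof}
Let $r$ be a power of two with $v/6<r\le v/3$, and mark $r$ variables of $U$.
Let $z_1,\dots,z_N\in\{0,1\}^U$, where $N=2^v/r$, be the points given by
property~\ref{pr:spheres}. Define $i(x)$ by $x_U=z_{i(x)}\oplus e_t$ with $t$
marked.

\emph{Storing the table.}
For $i\in[N]$ we build a word $M_i$ on $[w]$. For each marked $t$ it contains
the nontrivial cycles of $\theta_{z_i\oplus e_t}$. Their common condition is
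the literal stating that $x_t$ differs from the $t$th coordinate of $z_i$. For
$i=i(x)$ exactly one of these $r$ literals is true. Hence
\begin{equation}
\label{eq:select}
 \text{the value of } M_{i(x)}\text{ at } x\text{ is }\theta_{x_U}.
\end{equation}
Each $\theta_u$ is used once, so the total cost of the words $M_i$ is at most
$2^v(w+\kappa)$.

\emph{Undoing the table.}
We claim that there is a word $R$ on $[w]$ of cost $O(2^vw/v)$ such that the
value of $M_1\cdots M_NR$ is the identity for every $x$. (It acts like a parity
symbol shared by many stored items; cf.~\cite{IKOS}.) The reason is that the
value of the long word $M_1\cdots M_N$ depends only on the $r$ marked
variables.

Start $R$ with one transposition for every odd $\theta_u$, under the same
condition as the cycles of $\theta_u$. This costs at most $3\cdot2^v$. The
value of the whole product is now an even permutation $\beta_y$, where
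$y\in\{0,1\}^r$ lists the marked variables. Write each $\beta_y^{-1}$ as a
product of at most $w$ cycles of length three.

We use commutators as in Barrington's theorem~\cite{Barrington}. For a 3-cycle
$\gamma$ and any $j$ literals, there is a word of $3\cdot2^{j-1}-2$ letters,
all 3-cycles, whose value is $\gamma$ if all the literals are true and the
identity otherwise. This is clear for $j=1$. For the induction step, note that
the commutator of two 3-cycles with exactly one common point is a 3-cycle.
Since $w\ge5$ and all 3-cycles are conjugate, we have
$\gamma=\gamma_1\gamma_2\gamma_1^{-1}\gamma_2^{-1}$ for some 3-cycles
$\gamma_1,\gamma_2$. Replace $\gamma_1^{\pm1}$ by their words for the first
$j-1$ literals, and give $\gamma_2^{\pm1}$ the last literal as the condition.

For every $y$, append to $R$ these words for the factors of $\beta_y^{-1}$ and
the $r$ literals that specify $y$. The added cost is at most
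$2^r\cdot w\cdot4\cdot2^{r+1}=O(2^{2v/3}w)$. This proves the claim.

\emph{Reading the table.}
Add new elements $p_{i,a}$ and $q_{i,a}$ for $i\in[N]$, $a\in[w]$. Let the word
$P_i$ consist of the $w$ transpositions $(a\ p_{i,a})$, and let $P'_i$ consist
of the $w$ transpositions $(a\ q_{i,a})$, all with condition $1$. Consider the
word
\begin{equation}
\label{eq:ring}
 (P_1M_1P'_1)(P_2M_2P'_2)\cdots(P_NM_NP'_N)\,R.
\end{equation}
Fix $x$. Let $G_i$ be the value of $M_1\cdots M_i$, with $G_0$ the identity.
The value of $R$ is $G_N^{-1}$, so the value of~\eqref{eq:ring} is
$$
 \prod_{i=1}^N\bigl(G_{i-1}P_iG_{i-1}^{-1}\bigr)\bigl(G_iP'_iG_i^{-1}\bigr).
$$
This is the product of the edges of $w$ disjoint stars. The star with center
$b\in[w]$ has the leaves $p_{i,G_{i-1}(b)}$ and $q_{i,G_i(b)}$, $i\in[N]$.
For $i=i(x)$, each star contains exactly one of the elements $q_{i,a}$, and
by~\eqref{eq:select} the elements $p_{i,a}$ and $q_{i,f_x(a)}$ lie in the same
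star.

The index $i(x)$ has a branching program of size at most $2^r+N\le2N$. Indeed,
read the marked variables by a decision tree. Merge its leaves into $2^r/r$
nodes according to the marked coordinates of $z_{i(x)}$. From each of these
nodes read the other $v-r$ variables by a decision tree.

For every $a\in[w]$ take two new copies of this program, one with sinks
$p_{1,a},\dots,p_{N,a}$ and one with sinks $q_{1,a},\dots,q_{N,a}$. The start
of the first copy is the input $a$, and the start of the second is the output
$a$. Append the letters of these programs, as in property~\ref{pr:rules}(1),
to~\eqref{eq:ring}. Their active arcs attach trees to the leaves of the stars,
so we still have a forest of $w$ trees. The input $a$ is joined to
$p_{i(x),a}$, and the output $a$ is joined to $q_{i(x),a}$. Thus each tree has
exactly one output, and the input $a$ lies in the tree of the output $f_x(a)$.

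We have obtained a connector for $f$. The words $P_i$, $P'_i$ and the programs
together cost at most $30Nw=O(2^vw/v)$.
\end{proof}

Tables of arbitrary maps reduce to tables of permutations.

\begin{theorem}
\label{th:table}
Let $|U|=v\ge6$, and let $T_u\colon[w]\to\Lambda$, $u\in\{0,1\}^U$, be any
maps. The family $T_{x_U}$ has cost at most
$(1+O(1/v))\,2^v(w+v|\Lambda|)$.
\end{theorem}

\begin{proof}
Put $\kappa=\lfloor w/v\rfloor+|\Lambda|$ and $w'=v\kappa$, so that
$\max(v,w)\le w'\le w+v|\Lambda|$. Split $[w']$ into $\kappa$ groups of size
$v$. Fix $u$. Since
$$
 \sum_{l\in\Lambda}\bigl\lceil|T_u^{-1}(l)|/v\bigr\rceil\le\kappa,
$$
we can label the groups by elements of $\Lambda$ so that some permutation
$\theta_u$ of $[w']$ sends every $a\in[w]$ into a group labeled $T_u(a)$.
Choose such a permutation with the fewest cycles. If two elements of one group
were in different cycles, then following $\theta_u$ by their transposition
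would merge these cycles. So $\theta_u$ has at most $\kappa$ cycles.

Now $T_{x_U}$ is the composition of four maps: the inclusion $[w]\to[w']$, the
permutation $\theta_{x_U}$, the map from elements to their groups, and the map
from groups to their labels for $u=x_U$. By property~\ref{pr:rules}, the first
and the third cost $O(w')$, and the fourth costs $O(2^v\kappa)$. Apply
theorem~\ref{th:perm} to the second.
\end{proof}

All our upper bounds use this theorem in the following form.

\begin{property}
\label{pr:filter}
Let $|U|=v\ge6$. Let $h\colon\cube\to\Z_w$ be any function, and let
$g\colon\cube\to\Z_Q$ be an affine form. Let $\Lambda$ be a family of subsets
of $\Z_Q$, and let $T_u\colon\Z_w\to\Lambda$ for $u\in\{0,1\}^U$. Then the set
$Y=\{x\mid g(x)\in T_{x_U}(h(x))\}$ satisfies
\begin{equation}
\label{eq:filter}
 c(Y)\le(1+O(1/v))\,2^vw+c(h)+O\bigl((v2^v+dQ)|\Lambda|\bigr).
\end{equation}
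\end{property}

\begin{proof}
Compose $h$, the table, and the map that sends $l\in\Lambda$ to the indicator
of $g(x)\in l$. For each $l$ the last map has a program of size at most $dQ$.
\end{proof}

\section{Arbitrary 0/1-polytopes}
\label{sec:all}

\begin{theorem}
\label{th:main}
For all large $d$,
$$
 \frac{2^d}{d}<n(d)\le\bigl(1+O(d^{-1/2})\bigr)\frac{2^d}{d}.
$$
Moreover, for all large $d$ some $d$-dimensional 0/1-polytope is not
combinatorially equivalent to any face of $\ATSP_n$ with $n\le2^d/d$.
\end{theorem}

\begin{proof}
Let $n=\lfloor2^d/d\rfloor$. By theorem~\ref{th:count}, the logarithm of the
number of rigid sets $X$ with $\conv X\leA\ATSP_n$ is at most
$2^d-2^d(\log d)/d+d^2$. The logarithm of the number of sets that contain the
set $K$ of theorem~\ref{th:skeleton} is $2^d-O(2^d/d)$, which is larger. So for
some $X\supseteq K$ the polytope $\conv X$ is not affinely equivalent to a face
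of $\ATSP_n$. By theorem~\ref{th:skeleton} it is not combinatorially equivalent
to one either.

For the upper bound let $X$ be any nonempty set. Put
$$
 v=\lfloor\sqrt d\rfloor,\qquad Q=d-2v,\qquad w=\lceil2^{d-v}/Q\rceil,
$$
and take any $U$ of size $v$. Let $t(x)$ be the integer whose binary digits are
the variables outside $U$. Put $g(x)=t(x)\bmod Q$ and
$h(x)=\lfloor t(x)/Q\rfloor$. The triple $(x_U,h(x),g(x))$ determines $x$.
Hence $X$ has the form described in property~\ref{pr:filter}, where $\Lambda$
consists of all subsets of $\Z_Q$. A decision tree gives
$c(h)\le6\cdot2^{d-v}$, and~\eqref{eq:filter} becomes
$$
 c(X)\le(1+O(1/v))\frac{2^d}{d-2v}+O(v2^{d-v})
     =\bigl(1+O(d^{-1/2})\bigr)\frac{2^d}{d}.
$$
Property~\ref{pr:face} completes the proof.
\end{proof}

\section{0/1-polytopes with a given number of vertices}
\label{sec:k}

Let $\eta(p)=-p\log p-(1-p)\log(1-p)$. For $0<s\le2^{d-1}$ put
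$$
 E(s)=2^d\eta(s/2^d),\qquad L=\log s,\qquad\Delta=d-L\ge1.
$$
The function $E$ is increasing, and
\begin{equation}
\label{eq:E}
 s\Delta\le E(s)\le s(\Delta+2).
\end{equation}

We use the following known facts. For $p\le1/2$, a $Q$-element set has at most
$2^{Q\eta(p)}\le(e/p)^{pQ}$ subsets of size at most $pQ$. For integer $s$ we
have $\log\binom{2^d}{s}=E(s)-O(d)$. By Pinsker's inequality, a distribution on
$\{0,1\}^v$ with entropy at least $v-\delta$ is within total variation distance
$\sqrt\delta$ of the uniform one. (See~\cite{CT} for these three facts.)
Finally, by the Sauer--Shelah lemma~\cite{Sauer}, a subset of $\cube$ with more
than $\sum_{i<v}\binom di$ points projects onto $\{0,1\}^U$ for some $U$ of
size $v$.

We first represent a set approximately.

\begin{theorem}
\label{th:approx}
There is a function $\varepsilon=\varepsilon(d)\to0$ with the following
property. If $X\subseteq\cube$ has $s$ points and
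$\frac12\log^3d\le L\le d-1$, then there is a set $Y$ with
$$
 |X\sd Y|\le\varepsilon s\quad\text{and}\quad c(Y)\le(1+\varepsilon)E(s)/L.
$$
\end{theorem}

\begin{proof}
All estimates below are uniform in $X$. In property~\ref{pr:filter} we pay for
every pair $(u,a)\in\{0,1\}^U\times\Z_w$. So we must spread the points evenly
among the \emph{buckets} $\{x\mid x_U=u,\ h(x)=a\}$.

\emph{Case 1: $\Delta\le\log^3d$.}
Put $v=\lfloor\sqrt d\rfloor$ and $p=s/2^d$. A uniformly random point of $X$
has entropy $d-\Delta$. By subadditivity, among $v$ disjoint sets of $v$
coordinates there is a set $U$ such that $x_U$ has entropy at least
$v-\Delta/v$. By Pinsker's inequality, we can delete at most
$s\sqrt{\Delta/v}+2^v=o(s)$ points and obtain a set $X'$ in which each value of
$x_U$ occurs at most $p2^{d-v}$ times.

Put
$$
 \delta=d^{-1/4},\qquad
 Q=\left\lfloor\frac{d-2v}{(1+\delta)\eta(p)}\right\rfloor,\qquad
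 w=\lceil2^{d-v}/Q\rceil.
$$
Then $Q=(1+o(1))d/\eta(p)$. By~\eqref{eq:E}, $Q\le d2^\Delta$ and
$pQ=\Omega(d/\log^3d)$. Let $\Lambda$ consist of the subsets of $\Z_Q$ of size
at most $(1+\delta)pQ$. With $p'=\min(1/2,(1+\delta)p)$, the concavity of
$\eta$ gives
$$
 \log|\Lambda|\le Q\eta(p')\le Q(1+\delta)\eta(p)\le d-2v.
$$

Define $t(x)$ and $g(x)=t(x)\bmod Q$ as in the proof of theorem~\ref{th:main}.
Choose independent uniform shifts $\xi_j\in\Z_w$, $j\in\Z_Q$, and put
$$
 h(x)=\bigl(\lfloor t(x)/Q\rfloor+\xi_{g(x)}\bigr)\bmod w.
$$
Again $(x_U,h(x),g(x))$ determines $x$. Call a bucket \emph{overfull} if it
contains more than $(1+\delta)pQ$ points of $X'$. Fix $x\in X'$ and the shift
$\xi_{g(x)}$. The number of other points of $X'$ in the bucket of $x$ is a sum
of independent 0/1 variables, one for each $j\ne g(x)$. Its mean is at most
$p2^{d-v}/w\le pQ$. By Chebyshev's inequality, this bucket is overfull with
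probability $O(1/(\delta^2pQ))=o(1)$.

Fix the shifts so that only $o(s)$ points of $X'$ lie in overfull buckets, and
let $Y$ consist of the other points of $X'$. Then $|X\sd Y|=o(s)$, and $Y$ has
the form described in property~\ref{pr:filter}. The last two terms
of~\eqref{eq:filter} are $O(v2^{d-v})=o(s/d)$. The first is
$(1+o(1))2^d/Q=(1+o(1))E(s)/L$.

\emph{Case 2: $\Delta>\log^3d$.}
Put $v=\lceil2\log d\rceil$. While more than $d^v$ points of $X$ remain, use
the Sauer--Shelah lemma to remove $2^v$ points that project bijectively onto
some $\{0,1\}^U$ with $|U|=v$. Collect the removed points into at most $d^v$
parts according to $U$. Discard the remainder and all parts with fewer than
$s/d^{v+1}$ points. In total we discard at most $d^v+s/d=o(s)$ points.

For each surviving part $S$ we will find a set $Y_S\supseteq S$ with
\begin{equation}
\label{eq:part}
 |Y_S\setminus S|\le|S|/d,\qquad c(Y_S)\le(1+o(1))|S|\Delta/L.
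\end{equation}
By~\eqref{eq:E} and property~\ref{pr:rules}(4), the union of these sets is the
required $Y$.

Let $U$ be the set of coordinates of the part $S$. Every value of $x_U$ occurs
exactly $|S|/2^v$ times in $S$, and $\log|S|=L-O(\log^2d)$. We store short hash
values of the points of $S$, as in the approximate membership tests
of~\cite{CFGMW}. Put
$$
 \rho=\lfloor L^{1/4}\rfloor,\quad
 j=\left\lfloor\frac{L-\log^{5/2}d}{\log(e\rho)}\right\rfloor,\quad
 Q=\rho j,\quad
 w=\left\lceil\frac{(\rho+1)|S|}{\rho j2^v}\right\rceil.
$$
Then $\rho\to\infty$ and $j=(1+o(1))L/\log\rho$. Let $\Lambda$ consist of
$\Z_Q$ and its subsets of size at most $j$. We have
$|\Lambda|\le1+(e\rho)^j\le1+s2^{-\log^{5/2}d}$.

Let $h$ and $g$ be independent uniformly random affine forms modulo $w$ and
modulo $Q$. The values of such a form $\alpha_0+\sum_i\alpha_ix_i$ at any three
distinct points of the cube are independent and uniform. Indeed, after
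substitutions $x_i\mapsto1-x_i$ and a reordering, we may assume that the points
are $0,y,z$, where $y_i=1$, $z_i=0$ and $z_{i'}=1$ for some $i,i'$. When the
other coefficients are fixed, the values at $0,z,y$ determine
$\alpha_0,\alpha_{i'},\alpha_i$ uniquely, one after another.

If the bucket $(u,a)$ contains at most $j$ points of $S$, let $T_u(a)$ be the
set of their values under $g$. Otherwise put $T_u(a)=\Z_Q$. The set $Z$ defined
by these data in property~\ref{pr:filter} contains $S$.

Let $x\notin S$. The number of points of $S$ in the bucket of $x$ has mean
$\mu=|S|/(2^vw)\le\rho j/(\rho+1)$ and variance at most $\mu$. It exceeds $j$
with probability at most $(\rho+1)^2/j$, which is at most $1/\rho$ for large
$d$. The probability that one of these points has the same value of $g$ as $x$
is at most $\mu/Q\le1/\rho$. Thus $x\in Z$ with probability at most $2/\rho$.

In~\eqref{eq:filter} we now have $c(h)\le6dw=o(2^vw)$, and the last term is
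$d^{O(1)}|\Lambda|=o(|S|/d)$. Therefore, for every choice of $h$ and $g$,
$$
 c(Z)\le(1+o(1))|S|/j=(1+o(1))|S|(\log\rho)/L.
$$
Let $Y_S$ be the intersection of
$$
 \left\lceil\frac{\log(d2^d/|S|)}{\log(\rho/2)}\right\rceil
 =(1+o(1))\frac{\Delta}{\log\rho}
$$
independent copies of $Z$. The expected size of $Y_S\setminus S$ is at most
$|S|/d$. So~\eqref{eq:part} holds for some choice of the copies.
\end{proof}

\begin{theorem}
\label{th:k}
Let $\min(k,2^d-k)\ge2^{\log^3d}$ and $H=\log\binom{2^d}{k}$. Then for large
$d$, uniformly in $k$,
$$
 \frac{H}{\log H}<n(d,k)\le(1+o(1))\frac{H}{\log H}.
$$
Moreover, only a fraction $o(1)$ of the $k$-element sets $X\subseteq\cube$
satisfy $\conv X\leA\ATSP_n$ with $n\le H/\log H$.
\end{theorem}

\begin{proof}
Put $s=\min(k,2^d-k)$. Then $s\le H\le2^d$, $H=(1+o(1))E(s)$, and
$\log H=(1+o(1))L$.

By property~\ref{pr:random}, almost all of the $2^H$ sets of size $k$ are
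rigid. For $n=\lfloor H/\log H\rfloor$, theorem~\ref{th:count} allows at most
$2^{H-H/d+d^2}=o(2^H)$ rigid sets. This proves the lower bound and the last
statement.

For the upper bound, by properties~\ref{pr:face} and~\ref{pr:rules}(4) it
suffices to show that $c(X)\le(1+o(1))E(s)/L$ whenever $|X|=s$. We correct the
error of theorem~\ref{th:approx} repeatedly. Put $X_0=X$. While
$|X_i|>s/d^4$, apply that theorem to $X_i$ to obtain $Y_i$, and put
$X_{i+1}=X_i\sd Y_i$. Let $X_m$ be the last set. We have
$|X_i|\le\varepsilon^is$, so $2^m<2d$ as soon as $\varepsilon\le1/16$. By
property~\ref{pr:rules}(4),
$$
 c(X)\le\sum_{i<m}2^ic(Y_i)+2^mc(X_m).
$$
The last term is at most $2d\cdot6(s/d^3+1)=o(s/d)$. For $i<m$ we have
$\log|X_i|\ge L-4\log d=(1-o(1))L$. For $i\ge1$, inequality~\eqref{eq:E} gives
$$
 E(|X_i|)\le E(\varepsilon^is)
 \le\varepsilon^i\bigl(3+i\log(1/\varepsilon)\bigr)E(s).
$$
Since $\sum_{i\ge1}(2\varepsilon)^i(3+i\log(1/\varepsilon))\to0$, the terms
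with $i\ge1$ sum to $o(E(s)/L)$. The term with $i=0$ is at most
$(1+\varepsilon)E(s)/L$.
\end{proof}

\section{Symmetric traveling salesman polytopes}
\label{sec:sym}

Let $\TSP_n$ be the convex hull of the characteristic vectors of Hamiltonian
cycles in the complete undirected graph on $n$ vertices. Define $n'(d)$ and
$n'(d,k)$ by putting $\TSP_n$ in place of $\ATSP_n$ in the definitions of
$n(d)$ and $n(d,k)$.

\begin{theorem}
\label{th:sym}
We have $(1-o(1))\,n(d)\le n'(d)\le2n(d)$. If
$\min(k,2^d-k)\ge2^{\log^3d}$, then also
$(1-o(1))\,n(d,k)\le n'(d,k)\le2n(d,k)$.
\end{theorem}

\begin{proof}
The upper bounds follow from the known relation $\ATSP_n\leA\TSP_{2n}$
(cf.~\cite{JV}). To obtain it, split each city $p$ into $p^+$ and $p^-$, force
all edges $p^+p^-$, and forbid the edges between cities of equal sign.

Now let $X$ be rigid, and let an injective affine map $\varphi$ send $\conv X$
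onto a face of $\TSP_n$. As in theorem~\ref{th:count}, every coordinate of
$\varphi$ is $0$, $1$ or a literal, and $X$ is given by~\eqref{eq:recover}. The
coordinates of the edges at one city sum identically to two. Evaluating them at
the center of the cube shows that at most four are nonzero.

Number the cities along one Hamiltonian cycle of the face. The other nonzero
edges form a graph of maximum degree at most two. It has an orientation with
all outdegrees at most one, so there are at most $(n+1)^n$ such graphs. Each of
the at most $2n$ nonzero coordinates is one of $2d+1$ functions. So at most
$\bigl((n+1)(2d+1)^2\bigr)^n$ rigid sets occur. For $n=n'(d,k)$,
property~\ref{pr:random} now gives
$$
 n\bigl(\log n+O(\log d)\bigr)\ge H-1.
$$
As $\log d=o(\log H)$, we get $n\ge(1-o(1))H/\log H$. It remains to apply
theorem~\ref{th:k} and, for $n'(d)$, to take $k=2^{d-1}$ and apply
theorem~\ref{th:main}.
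\end{proof}

\section{Resume}

A face of $\ATSP_n$ that represents a rigid set carries at most about $\log n$
bits of information per city. The constructions above attain this rate, using
only faces obtained by forbidding arcs. In particular,
theorems~\ref{th:main} and~\ref{th:k} give the following values.
\begin{enumerate}
\item $n(d)=(1+o(1))\,2^d/d$, and the same holds for combinatorial equivalence.
\item $n(d,k)=(1+o(1))\,\eta(p)\,2^d/d$ for $k=\lfloor p2^d\rfloor$ and fixed
$0<p<1$.
\item $n(d,k)=(1/\alpha-1+o(1))\,2^{\alpha d}$ if $k$ or $2^d-k$ equals
$\lfloor2^{\alpha d}\rfloor$, for fixed $0<\alpha<1$.
\end{enumerate}

Two questions remain open. We have not determined $n(d,k)$ when $k$ or $2^d-k$
is less than $2^{\log^3d}$. We also do not know the leading constant for
symmetric polytopes, which by theorem~\ref{th:sym} lies between $1$ and $2$ if
it exists.

\begin{thebibliography}{99}

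\bibitem{Barrington}
D.~A. Barrington, Bounded-width polynomial-size branching programs recognize
exactly those languages in $NC^1$, \emph{J. Comput. System Sci.} \textbf{38}
(1989), 150--164.

\bibitem{BS}
L.~J. Billera and A.~Sarangarajan, All 0-1 polytopes are traveling salesman
polytopes, \emph{Combinatorica} \textbf{16} (1996), 175--188.

\bibitem{CFGMW}
L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, and M.~Wegman, Exact and
approximate membership testers, \emph{Proc. 10th ACM STOC} (1978), 59--65.

\bibitem{CM}
S.~A. Cook and P.~McKenzie, Problems complete for deterministic logarithmic
space, \emph{J. Algorithms} \textbf{8} (1987), 385--394.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed.,
Wiley, 2006.

\bibitem{Denes}
J.~D\'enes, The representation of a permutation as the product of a minimal
number of transpositions, and its connection with the theory of graphs,
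\emph{Publ. Math. Inst. Hungar. Acad. Sci.} \textbf{4} (1959), 63--70.

\bibitem{DM}
P.~Duchet and H.~Meyniel, On Hadwiger's number and the stability number,
\emph{Ann. Discrete Math.} \textbf{13} (1982), 71--73.

\bibitem{Fiorini}
S.~Fiorini, A combinatorial study of partial order polytopes,
\emph{European J. Combin.} \textbf{24} (2003), 149--159.

\bibitem{IKOS}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, Batch codes and their
applications, \emph{Proc. 36th ACM STOC} (2004), 262--271.

\bibitem{JV}
R.~Jonker and T.~Volgenant, Transforming asymmetric into symmetric traveling
salesman problems, \emph{Oper. Res. Lett.} \textbf{2} (1983), 161--163.

\bibitem{L58}
O.~B. Lupanov, On the synthesis of contact circuits,
\emph{Dokl. Akad. Nauk SSSR} \textbf{119} (1958), 23--26 (in Russian).

\bibitem{L65}
O.~B. Lupanov, On an approach to the synthesis of control systems: the
principle of local coding, \emph{Problemy Kibernet.} \textbf{14} (1965),
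31--110 (in Russian).

\bibitem{M11}
A.~N. Maksimenko, SAT polytopes are faces of polytopes of the traveling
salesman problem, \emph{Diskretn. Anal. Issled. Oper.} \textbf{18}:3 (2011),
76--83 (in Russian).

\bibitem{M14}
A.~N. Maksimenko, A special role of Boolean quadratic polytopes among other
combinatorial polytopes, arXiv:1408.0948 (2014);
\emph{Model. Anal. Inform. Sist.} \textbf{23}:1 (2016), 23--40.

\bibitem{Papa}
C.~H. Papadimitriou, The adjacency relation on the traveling salesman polytope
is NP-complete, \emph{Math. Programming} \textbf{14} (1978), 312--324.

\bibitem{Sauer}
N.~Sauer, On the density of families of sets, \emph{J. Combin. Theory Ser. A}
\textbf{13} (1972), 145--147.

\bibitem{Shannon}
C.~E. Shannon, The synthesis of two-terminal switching circuits,
\emph{Bell System Tech. J.} \textbf{28} (1949), 59--98.

\bibitem{Ziegler}
G.~M. Ziegler, Lectures on 0/1-polytopes, in \emph{Polytopes: Combinatorics
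and Computation}, DMV Sem. \textbf{29}, Birkh\"auser, 2000, 1--41.

\end{thebibliography}

\end{document}
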